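# A Short Proof of the Consistency of the Residual Bootstrap for Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreiss (1997) proved that the residual bootstrap is consistent for the empirical autocovariances of an autoregression of infinite order, even when the fitted order depends on the data. We give a short proof of this theorem. It rests on two elementary inequalities, one for the variance of a bilinear form and one for covariance matrices in the $\ell_1$-norm, and both are proved here. The argument needs four moments instead of eight and admits fitted orders up to $o(\sqrt T)$. It also yields the corresponding result for lag window estimators of the spectral density.

## 1. Introduction

Let $X=(X_t:t\in\mathbb Z)$ be the stationary autoregression

$$X_t=\sum_{\nu=1}^\infty a_\nu X_{t-\nu}+\varepsilon_t ,\tag{1.1}$$

whose innovations and coefficients satisfy the following conditions.

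**(A1)** The $\varepsilon_t$ are i.i.d. with law $F$, mean zero and variance $\sigma^2\in(0,\infty)$.

**(A2)** $\sum_\nu|a_\nu|<\infty$, and $A(z)=1-\sum_{\nu\ge1}a_\nu z^\nu$ has no zero with $|z|\le1$.

By Wiener's lemma, the reciprocal of a nowhere vanishing, absolutely convergent Fourier series is again an absolutely convergent Fourier series (Rudin (1987), Theorem 18.21). As $1/A$ is holomorphic in the unit disc and continuous on its closure, we get $1/A(z)=\sum_{\nu\ge0}\alpha_\nu z^\nu$ with $\sum_\nu|\alpha_\nu|<\infty$. The stationary solution of (1.1) is, as usual, $X_t=\sum_{\nu\ge0}\alpha_\nu\varepsilon_{t-\nu}$. Its autocovariances $\gamma(h)=EX_0X_h$ are estimated by

$$\hat\gamma_T(h)=\frac1T\sum_{t=1}^{T-|h|}X_tX_{t+|h|}.\tag{1.2}$$

The residual bootstrap, also called the autoregressive sieve bootstrap, fits an autoregression of order $P$ and drives it by resampled residuals. It goes back to Kreiss (1988). The main theorem of Kreiss (1997), Theorem 3.1 there, states that this bootstrap is consistent for (1.2) in the Mallows metric. It allows a random $P$ and requires no rate of decay of the $a_\nu$. Our aim is a simple proof of that theorem.

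The original proof passes through the theoretical best autoregression of order $p$. Baxter's (1962) inequality compares it with (1.1). Its polynomial is shown to be bounded away from zero on the disc of radius $1+1/p$. A uniform rate of Hannan and Kavalieris (1986) and Cauchy's inequality then control the estimated moving average coefficients one at a time. Expansions of fourth-order moments finish the argument.

Bühlmann (1995, 1997) developed a related theory under stronger decay conditions. Kreiss, Paparoditis and Politis (2011) treat wider classes of processes and statistics, using the same steps for the coefficients (their Lemmas 2.2–2.5). Their Theorem 3.1 assumes $\sum_h|h\gamma(h)|<\infty$ and an order $o((T/\log T)^{1/4})$. Krampe, Kreiss and Paparoditis (2018) obtain $\ell_1$-consistent moving average coefficients by spectral factorization, but need a differentiable spectral density and a consistent estimator of its derivative. Assumption (A2) does not provide these conditions.

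We compare the fitted filter directly with the true one in $\ell_1$ and invert it by a geometric series. This removes the intermediate autoregression, the enlarged disc, Cauchy's inequality and the theorem of Hannan and Kavalieris. One variance inequality, Lemma 5.1, replaces all moment expansions, both for the estimation error and for the bootstrap statistic. Baxter's inequality is not quoted either: Lemma 5.2 proves what is needed in a few lines. Besides Wiener's lemma, we quote only basic properties of the Mallows metric and the classical central limit theorem for the ordinary empirical autocovariances. The latter serves only to identify the limit.

Several ingredients are known.

- Coupling the innovations, and pairing residuals with true errors, comes from Bickel and Freedman (1981), Kreiss and Franke (1992) and Kreiss (1997).
- Lemma 8.2 of Kreiss (1997) uses continuity of inversion in $\ell_1$ for the theoretical fit. We apply it to the estimated fit.
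- Perturbing the normal equations in a matrix norm is the method of Berk (1974) and of Hannan and Kavalieris (1986).
- Bounds like Lemma 5.1 are standard; see Findley and Wei (1993).
- The statement of Lemma 5.2 is essentially that of Baxter (1963), whose proof uses Wiener–Hopf factorization. Our proof uses positivity and an approximate inverse, a familiar device in the theory of finite sections; see Gohberg and Feldman (1974) for that theory.

Section 2 defines the procedure and Section 3 states the main results. Section 4 treats spectral density estimators. Section 5 contains the two lemmas and the remaining proofs.

## 2. The Bootstrap Procedure

The data are $X_{1-p_{\max}},\dots,X_T$. The order $P$ may be any function of the data subject to

**(A3)** $1\le p_{\min}\le P\le p_{\max}$, where $p_{\min}=p_{\min}(T)$ and $p_{\max}=p_{\max}(T)$ are deterministic, $p_{\min}\to\infty$ and $p_{\max}^2/T\to0$.

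**Remark.** Kreiss (1997) assumes $p_{\max}^7(\log T)^7/T^2\to0$. This forces $p_{\max}=o(T^{2/7})$, so (A3) is weaker than his condition. We use $p_{\min}\to\infty$ only through $\tau(p_{\min})\to0$, where

$$\tau(p)=\sum_{\nu>p}|a_\nu|.$$

For an autoregression of finite order it is therefore enough that $p_{\min}$ is eventually at least the true order.

Put

$$c_{ij}=\frac1T\sum_{t=1}^TX_{t-i}X_{t-j},\qquad 0\le i,j\le p_{\max}.$$

The least squares estimators $\hat a_1,\dots,\hat a_P$ solve

$$\sum_{j=1}^Pc_{ij}\hat a_j=c_{i0},\qquad i=1,\dots,P.\tag{2.1}$$

Let $\hat F_T$ be the empirical law of the residuals $\hat\varepsilon_t=X_t-\sum_{j=1}^P\hat a_jX_{t-j}$, $1\le t\le T$, and let $\hat F_T^c$ be this law shifted to mean zero. Given the data, draw $(\varepsilon_t^*:t\in\mathbb Z)$ i.i.d. from $\hat F_T^c$ and set

$$X_t^*=\sum_{j=1}^P\hat a_jX_{t-j}^*+\varepsilon_t^*=\sum_{\nu=0}^\infty\hat\alpha_\nu\varepsilon_{t-\nu}^*.\tag{2.2}$$

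Here the $\hat\alpha_\nu$ are the Taylor coefficients of $1/\hat A$, where $\hat A(z)=1-\sum_{j=1}^P\hat a_jz^j$.

This definition requires that (2.1) has a unique solution and that $\hat A$ has no zero with $|z|\le1$. We shall show that both hold with probability tending to one. On the remaining event the procedure may be defined arbitrarily.

We write $\mathcal L^*$ and $E^*$ for law and expectation given the data. Further, $\gamma^*(h)=E^*X_0^*X_h^*$, and $\hat\gamma_T^*$ is (1.2) computed from $X^*$.

## 3. Asymptotics for the Residual Bootstrap

Vectors and one-sided sequences are extended by zeros to sequences on $\mathbb Z$. We write $|x|_r$ for the $\ell_r$-norm of a sequence or array. Convolution is $(u\ast x)_t=\sum_ju_jx_{t-j}$, so that $|u\ast x|_1\le|u|_1|x|_1$ and $X=\alpha\ast\varepsilon$. For a random variable $Z$, $\|Z\|_r$ is its $L_r$-norm and $\operatorname{sd}(Z)=\|Z-EZ\|_2$.

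The Mallows distance $d_r(G,G')$ of two laws on $\mathbb R^k$ is the infimum of $(E|Z-Z'|_2^r)^{1/r}$ over all pairs with $Z\sim G$ and $Z'\sim G'$. We use three facts from Bickel and Freedman (1981), Lemmas 8.1 and 8.4, valid for $r\ge1$ and laws with finite $r$-th moment:

- $d_r$ is a metric.
- The infimum is attained.
- The empirical law of an i.i.d. sample from $G$ converges to $G$ in $d_r$ almost surely.

The first proposition says that the filter and the innovation law are estimated consistently.

**Proposition 3.1.** *Assume (A1)–(A3) and $E\varepsilon_1^4<\infty$. With probability tending to one, (2.1) has a unique solution and $\hat A$ has no zero with $|z|\le1$. Moreover,*

$$|\hat\alpha-\alpha|_1=O_P\big(p_{\max}/\sqrt T+\tau(p_{\min})\big)=o_P(1),\qquad d_4(\hat F_T^c,F)=o_P(1).$$

The second says that quadratic forms depend continuously on these two objects, uniformly in the sample size. For a real array $w=(w_{st})$ with finitely many nonzero entries, put

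$$B_w(Y,Z)=\sum_{s,t}w_{st}Y_sZ_t .$$

**Proposition 3.2.** *Let $u,u'\in\ell_1$, and let $G,G'$ be centered laws on $\mathbb R$ with finite $L_4$-norms $\mu,\mu'$. On a suitable probability space there are i.i.d. sequences $\xi$ and $\xi'$, with marginal laws $G$ and $G'$, such that $Y=u\ast\xi$ and $Y'=u'\ast\xi'$ satisfy*

$$\operatorname{sd}\big(B_w(Y',Y')-B_w(Y,Y)\big)\le3\rho\,|w|_2\quad\text{for every }w,$$

*where*

$$\rho=\big(|u'-u|_1\,\mu'+|u|_1\,d_4(G',G)\big)\big(|u|_1\mu+|u'|_1\mu'\big).$$

Together they give the main result. It contains Theorem 3.1 of Kreiss (1997), where $E\varepsilon_1^8<\infty$ is assumed.

**Theorem 3.1.** *Assume (A1)–(A3) and $E\varepsilon_1^4<\infty$. For every fixed $K\ge0$,*

$$d_2\Big(\mathcal L^*\big(\sqrt T(\hat\gamma_T^*(h)-\gamma^*(h))_{h=0}^K\big),\ \mathcal L\big(\sqrt T(\hat\gamma_T(h)-\gamma(h))_{h=0}^K\big)\Big)=o_P(1).\tag{3.1}$$

*Furthermore,*

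$$\mathcal L^*\big(\sqrt T(\hat\gamma_T^*(h)-\gamma^*(h))_{h=0}^K\big)\Rightarrow\mathcal N(0,V_K)\quad\text{in probability},\tag{3.2}$$

*where, for $0\le i,j\le K$,*

$$(V_K)_{ij}=\Big(\frac{E\varepsilon_1^4}{\sigma^4}-3\Big)\gamma(i)\gamma(j)+\sum_{k\in\mathbb Z}\big(\gamma(k)\gamma(k-i+j)+\gamma(k+j)\gamma(k-i)\big).$$

Weak convergence in probability means that the bounded Lipschitz distance to the limit tends to zero in probability.

To pass to smooth functions we need one more consequence of Proposition 3.1. With $\check x_j=x_{-j}$ we have $\gamma=\sigma^2\alpha\ast\check\alpha$. The same formula expresses $\gamma^*$ by $\hat\alpha$ and the variance $\hat\sigma^2$ of $\hat F_T^c$. Since $|\hat\sigma-\sigma|\le d_4(\hat F_T^c,F)$ and convolution is continuous on $\ell_1$,

$$|\gamma^*-\gamma|_1=o_P(1).\tag{3.3}$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, regard $\gamma,\gamma^*,\hat\gamma_T,\hat\gamma_T^*$ as vectors indexed by $0,\dots,K$. Let $\phi$ be continuously differentiable near $\gamma$, with Jacobian $D$ at $\gamma$. Then $\mathcal L^*(\sqrt T(\phi(\hat\gamma_T^*)-\phi(\gamma^*)))$ converges weakly in probability to $\mathcal N(0,DV_KD^\top)$. This is also the limit law of $\sqrt T(\phi(\hat\gamma_T)-\phi(\gamma))$.*

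**Proof.** We have $\phi(y)-\phi(x)=D(y-x)+o(|y-x|_2)$ as $x,y\to\gamma$. Combine this with (3.1)–(3.3). ∎

The corollary covers the empirical autocorrelations and the Yule–Walker coefficients of a fit of fixed order.

## 4. Bootstrapping Lag Window Estimators

Let $k:[-1,1]\to[-1,1]$ be an even window and let $1\le M<T$. The stochastic part of the lag window estimator of the spectral density is

$$S_T(\lambda)=\frac1{2\pi}\sqrt{\frac TM}\sum_{|h|\le M}k(h/M)\big(\hat\gamma_T(h)-\gamma(h)\big)\cos(h\lambda).$$

Define $S_T^*(\lambda)$ in the same way from $\hat\gamma_T^*-\gamma^*$. Since Proposition 3.2 treats all quadratic forms at once, it also gives Theorem 6.4 of Kreiss (1997), in a uniform version.

**Theorem 4.1.** *Assume (A1)–(A3) and $E\varepsilon_1^4<\infty$. Then*

$$\max_{1\le M<T}\ \sup_{0\le\lambda\le\pi}\ d_2\big(\mathcal L^*(S_T^*(\lambda)),\mathcal L(S_T(\lambda))\big)=o_P(1).$$

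*In particular, whenever $S_T(\lambda)$ has a limit law, $\mathcal L^*(S_T^*(\lambda))$ converges weakly in probability to that law.*

## 5. Auxiliary Results and Proofs

Let $e$ be the unit of convolution, so $e_0=1$ and $e_j=0$ otherwise. Define the true and the fitted autoregressive filter, both starting at index $0$, by

$$\beta=(1,-a_1,-a_2,\dots),\qquad\hat\beta=(1,-\hat a_1,\dots,-\hat a_P,0,\dots).$$

Then $\beta\ast\alpha=e$ and $\beta\ast X=\varepsilon$.

**Lemma 5.1.** *Let $(\xi_t,\eta_t)$, $t\in\mathbb Z$, be i.i.d. pairs of centered random variables with finite fourth moments, and let $u,v\in\ell_1$. Then*

$$\operatorname{sd}\big(B_w(u\ast\xi,v\ast\eta)\big)\le3\,|w|_2\,|u|_1|v|_1\,\|\xi_0\|_4\|\eta_0\|_4 .$$

**Proof.** First let $u=v=e$. Split $\sum w_{st}\xi_s\eta_t$ into the three parts $s=t$, $s<t$ and $s>t$. In the first part the terms are independent. Within each of the other two they are centered and uncorrelated, because in the product of two different terms some time index occurs exactly once. Since $\|\xi_s\eta_t\|_2\le\|\xi_0\|_4\|\eta_0\|_4$, each part has standard deviation at most $|w|_2\|\xi_0\|_4\|\eta_0\|_4$.

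For general $u$ and $v$,

$$B_w(u\ast\xi,v\ast\eta)=\sum_{i,j}u_iv_j\sum_{s,t}w_{s+i,\,t+j}\,\xi_s\eta_t ,$$

with absolute convergence in $L_2$. A shift of $w$ does not change $|w|_2$, so the triangle inequality completes the proof. ∎

**Lemma 5.2.** *Assume (A1) and (A2), and let $\Gamma_p=(\gamma(i-j))_{i,j=1}^p$. There is a constant $C$ such that $|x|_1\le C|\Gamma_px|_1$ for all $p\ge1$ and all $x\in\mathbb R^p$.*

**Proof.** Put $y=\Gamma_px$ and $c=|\beta|_2^2/\sigma^2$. We have $x=\beta\ast(\alpha\ast x)$ and $x^\top y=\sigma^2|\alpha\ast x|_2^2$. The Cauchy–Schwarz inequality gives

$$|x|_\infty^2\le|\beta|_2^2\,|\alpha\ast x|_2^2=c\,x^\top y\le c\,|x|_\infty|y|_1 ,$$

so $|x|_\infty\le c|y|_1$.

The sequence $\gamma$ has the convolution inverse $\sigma^{-2}\beta\ast\check\beta\in\ell_1$. Let $g$ be the truncation of this inverse to $[-m,m]$, with $m$ so large that $r=e-g\ast\gamma$ has $|r|_1\le\frac12$. Neither $m$ nor $g$ depends on $p$.

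Now $x=g\ast(\gamma\ast x)+r\ast x$, and $\gamma\ast x$ agrees with $y$ on $\{1,\dots,p\}$. Hence

$$x_i=(g\ast y)_i+(r\ast x)_i\qquad\text{for }m<i\le p-m.$$

At most $2m$ coordinates of $x$ remain, and each is bounded by $c|y|_1$. Therefore

$$|x|_1\le|g|_1|y|_1+\tfrac12|x|_1+2mc\,|y|_1 ,$$

and we may take $C=2|g|_1+4mc$. ∎

**Proof of Proposition 3.1.** Write $p=p_{\max}$ and let $T$ be so large that $p\le T$.

*Step 1: the empirical covariances.* Put

$$\Delta=\max_{0\le j\le p}\ \sum_{i=1}^p|c_{ij}-\gamma(i-j)|.$$

By Lemma 5.1, $E|c_{0h}-\gamma(h)|\le3|\alpha|_1^2\|\varepsilon_0\|_4^2/\sqrt T$ for $0\le h\le p$. If $h=|i-j|$, then $Tc_{ij}$ and $Tc_{0h}$ are sums of $X_tX_{t-h}$ over ranges of $t$ that differ only within the set $J=\{1-p,\dots,0\}\cup\{T-p+1,\dots,T\}$. For fixed $j$, each value of $h$ occurs at most twice. Thus

$$\Delta\le2\sum_{h=0}^p\Big(|c_{0h}-\gamma(h)|+\frac1T\sum_{t\in J}|X_tX_{t-h}|\Big),$$

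and $E\Delta=O(p/\sqrt T+p^2/T)=O(p/\sqrt T)\to0$.

*Step 2: the autoregressive coefficients.* We work on the event $C\Delta\le\frac12$, whose probability tends to one. The argument on this event is deterministic and holds for every $P\le p$, so it does not matter how $P$ was chosen.

The matrix $\hat\Gamma=(c_{ij})_{i,j=1}^P$ satisfies $|(\hat\Gamma-\Gamma_P)x|_1\le\Delta|x|_1$. Lemma 5.2 gives $|x|_1\le C|\hat\Gamma x|_1+\frac12|x|_1$, that is,

$$|x|_1\le2C|\hat\Gamma x|_1\qquad\text{for all }x\in\mathbb R^P.$$

In particular (2.1) has a unique solution. Take $x=(\hat a_j-a_j)_{j=1}^P$. For $i\ge1$ we have $\sum_{j\ge0}\beta_j\gamma(i-j)=E\varepsilon_0X_{-i}=0$. Together with (2.1) this yields

$$(\hat\Gamma x)_i=\sum_{j=0}^P\beta_jc_{ij}=\sum_{j=0}^P\beta_j\big(c_{ij}-\gamma(i-j)\big)-\sum_{j>P}\beta_j\gamma(i-j).$$

Summing absolute values over $1\le i\le P$, we obtain

$$|\hat\beta-\beta|_1=|x|_1+\tau(P)\le2C\big(|\beta|_1\Delta+|\gamma|_1\tau(P)\big)+\tau(P)=O_P\big(p/\sqrt T+\tau(p_{\min})\big).\tag{5.1}$$

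*Step 3: the moving average coefficients.* Put $\kappa=\alpha\ast(\beta-\hat\beta)$, so that $\hat\beta=\beta\ast(e-\kappa)$. By (5.1), $|\kappa|_1\le\frac12$ with probability tending to one. In that case

$$\alpha\ast(e+\kappa+\kappa\ast\kappa+\cdots)$$

is a one-sided, absolutely summable inverse of $\hat\beta$. Its power series is a reciprocal of $\hat A$ on $|z|\le1$. Hence $\hat A$ has no zero there, the inverse equals $\hat\alpha$, and

$$|\hat\alpha-\alpha|_1\le2|\alpha|_1|\kappa|_1\le2|\alpha|_1^2\,|\hat\beta-\beta|_1 .$$

By (5.1), this is the asserted rate.

*Step 4: the residuals.* Put $L_j=(T^{-1}\sum_{t=1}^TX_{t-j}^4)^{1/4}$. Then $EL_j\le\|X_0\|_4<\infty$, and

$$\max_{0\le j\le p}L_j^4\le\frac1T\sum_{t=1-p}^TX_t^4=O_P(1).$$

Let $F_T$ be the empirical law of $\varepsilon_1,\dots,\varepsilon_T$. Couple it with $\hat F_T$ by pairing $\varepsilon_t$ with $\hat\varepsilon_t$. Since $\hat\varepsilon_t-\varepsilon_t=\sum_j(\hat\beta_j-\beta_j)X_{t-j}$, Minkowski's inequality gives

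$$d_4(\hat F_T,F_T)\le|\hat\beta-\beta|_1\max_{0\le j\le p}L_j+\sum_{j>p}|a_j|L_j .$$

The first term is $o_P(1)$ by (5.1). The second has expectation at most $\tau(p)\|X_0\|_4\to0$. As $d_4(F_T,F)\to0$ almost surely, we get $d_4(\hat F_T,F)=o_P(1)$.

Finally, $F$ is centered, so the mean of $\hat F_T$ is at most $d_4(\hat F_T,F)$ in absolute value. Hence $d_4(\hat F_T^c,F)\le2d_4(\hat F_T,F)=o_P(1)$. ∎

**Proof of Proposition 3.2.** Take i.i.d. pairs $(\xi_t,\xi_t')$ with marginals $G,G'$ and $\|\xi_0'-\xi_0\|_4=d_4(G',G)$. Then $Y'-Y=U+W$, where $U=(u'-u)\ast\xi'$ and $W=u\ast(\xi'-\xi)$. By bilinearity,

$$B_w(Y',Y')-B_w(Y,Y)=B_w(U,Y')+B_w(W,Y')+B_w(Y,U)+B_w(Y,W).$$

Apply Lemma 5.1 to each term. The four bounds add up to $3\rho|w|_2$. ∎

**Proof of Theorem 3.1.** Fix data for which (2.2) is well defined. Apply Proposition 3.2 with $(u,G)=(\alpha,F)$ and $(u',G')=(\hat\alpha,\hat F_T^c)$, and call the resulting constant $\rho_T$. Then $Y$ has the law of $X$, and $Y'$ has the conditional law of $X^*$. Since $\mu'\le\mu+d_4(\hat F_T^c,F)$, Proposition 3.1 shows that $\rho_T=o_P(1)$.

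Let $0\le h\le K<T$. We have $\sqrt T\hat\gamma_T(h)=B_w(X,X)$, where $w_{t,t+h}=T^{-1/2}$ for $1\le t\le T-h$ and all other entries vanish. Thus $|w|_2\le1$.

Compute the two vectors in (3.1) from $Y'$ and $Y$, respectively. The difference of their $h$-th coordinates has standard deviation at most $3\rho_T$ and mean $-h(\gamma^*(h)-\gamma(h))/\sqrt T$. So the square of the distance in (3.1) is at most

$$(K+1)\Big(9\rho_T^2+\frac{K^2}T\,|\gamma^*-\gamma|_1^2\Big),$$

which is $o_P(1)$ by (3.3). This proves (3.1).

For (3.2) we use the classical central limit theorem (Brockwell and Davis (1991), Propositions 7.3.2 and 7.3.3). It states that if $X=\alpha\ast\varepsilon$ with $\alpha\in\ell_1$, (A1) and $E\varepsilon_1^4<\infty$, then

$$\sqrt T\Big(\frac1T\sum_{t=1}^TX_tX_{t+h}-\gamma(h)\Big)_{h=0}^K\Rightarrow\mathcal N(0,V_K).$$

Dropping the last $h$ summands changes the $h$-th coordinate by $O_P(T^{-1/2})$. Hence the second law in (3.1) converges weakly to $\mathcal N(0,V_K)$. The bounded Lipschitz distance is at most $d_2$, so (3.2) follows from (3.1) and the triangle inequality. ∎

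**Proof of Theorem 4.1.** Keep $Y$, $Y'$ and $\rho_T$ from the preceding proof. Up to an additive constant, $S_T(\lambda)$ equals $B_w(X,X)$ with

$$w_{st}=\frac{k((s-t)/M)\cos((s-t)\lambda)}{2\pi\sqrt{TM}}\qquad(1\le s,t\le T,\ |s-t|\le M),$$

and $w_{st}=0$ otherwise. At most $3MT$ entries are nonzero, so $|w|_2\le1$.

We have $E\hat\gamma_T(h)-\gamma(h)=-|h|\gamma(h)/T$, and likewise for the bootstrap. The means of $S_T^*(\lambda)$ and $S_T(\lambda)$ therefore differ by at most $\sqrt{M/T}\,|\gamma^*-\gamma|_1$. Consequently

$$d_2\big(\mathcal L^*(S_T^*(\lambda)),\mathcal L(S_T(\lambda))\big)\le3\rho_T+|\gamma^*-\gamma|_1 .$$

The right-hand side is $o_P(1)$ and depends on neither $M$ nor $\lambda$. ∎
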